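# Sharp Dimension Bounds for the Unapproachable Points of Smooth Bicriteria Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure the set of levels at which the lower envelope of a bicriteria program has no support of the form $c-b(y-\varepsilon)-a|y-\varepsilon|^\theta$ with finite coefficients, where $1<\theta\le2$. The feasible set is compact and its active constraint gradients are linearly independent. The data are $C^k$, $k\ge2$, in $m$ variables and polynomial in any number of further variables. The supremum of the Hausdorff dimension of the exceptional set over this class is determined for all $m$, $k$ and $\theta$. If $m\ge2$ and $k\ge2m$, it equals $(m/k)\max\{1,2\theta-2\}$. It is thus the Sard exponent up to $\theta=3/2$, and twice that exponent for quadratic supports. The supremum is unchanged for programs on a box whose nondominated set is a continuously differentiable curve.

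**Key words:** Bicriteria programming, approachable points, augmented Lagrangian, Hausdorff dimension, Sard's theorem.

## 1. Introduction

Linear supports do not reach the efficient solutions of a nonconvex bicriteria program (BCP) that lie in a duality gap. TenHuisen and Wiecek (1997) replaced them by parabolas and called the solutions so obtained $q_i$-approachable. Their quadratic Lagrangian method needs a parabola with a finite leading coefficient. They remarked that, for a differentiable lower envelope, the cases needing an infinite coefficient are "extremely rare", and gave an envelope with a singularity of order $3/2$ as an example. We ask how rare these cases are when smoothness is assumed of the objectives and constraints. We also ask how much is gained by lowering the exponent of the support.

Rockafellar (1974, 1981) related finite quadratic multipliers to quadratic minorants of the value function. Spingarn and Rockafellar (1979) used Sard's theorem to obtain second order conditions for almost all perturbations of a smooth program. Drusvyatskiy *et al.* (2016) and Bolte *et al.* (2018) proved generic results for semialgebraic programs. In our setting the envelope is semiconcave away from the critical levels, so almost every noncritical level is approachable. This argument gives no bound on dimension. For the critical values of a $C^k$ function of $m$ variables, the sharp bound is $\min\{1,m/k\}$ (Federer, 1969; see also Moreira, 2001). Yomdin (1983) obtained such bounds by piecewise polynomial approximation, and he also studied the differentiability of maxima of smooth families (see Yomdin and Comte, 2004). His method is the closest precedent for our upper bounds, and our examples use Cantor constructions in the tradition of Whitney (1935). We know of no earlier sharp bound on the dimension of the unapproachable set.

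We consider compact programs with linearly independent active constraint gradients, whose data are $C^k$ in $m\ge1$ variables, $k\ge2$, and polynomial in the others. For supports of exponent $\theta\in(1,2]$, we prove that the supremum of the dimension of the unapproachable set is

$$\Delta(m,k,\theta):=\max\Big\{\min\Big(1,\frac mk\Big),\ (\theta-1)\min\Big(1,\frac{2m}k\Big),\ \min\Big(\theta-1,\frac1{k-1}\Big)\Big\}.\tag{1}$$

The last term matters only for $m=1$. The middle term is approached, as the number of polynomial variables grows, by programs with no interior critical levels. For $C^k$ programs of this kind in $n\ge5$ variables altogether, $\Delta(n,k,\theta)$ is an upper bound that is sharp up to the factor $1-2/\sqrt n$.

Section 2 fixes the terminology and quotes the tools. Section 3 treats stationary points and critical levels. The upper bound is proved in Section 4 and its sharpness in Section 5. Section 6 gives a numerical instance, and Section 7 lists what remains open.

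## 2. Formulations and Definitions

We study the problem

$$\text{BCP:}\quad\text{minimize }\{f_1(x),f_2(x)\}\quad\text{subject to }x\in X:=\{x:g_i(x)\le0\text{ for all }i\},$$

with finitely many constraints. Write $x=(w,z)\in R^m\times R^d$.

DEFINITION 2.1. Let $m\ge1$ and $k\ge2$ be integers. BCP is of *type* $(m,k)$ if

i. $f_1,f_2$ and the $g_i$ are polynomials in $z$ whose coefficients are $C^k$ functions of $w$, and

ii. $X$ is nonempty and compact, and at each of its points the gradients of the active constraints are linearly independent.

The number $d\ge0$ is unrestricted, and $d=0$ gives the ordinary $C^k$ programs. The *lower envelope function* is

$$v(y):=\min\{f_1(x):x\in X,\ f_2(x)=y\},\qquad y\in D:=f_2(X).$$

DEFINITION 2.2. Let $1<\theta\le2$. A level $\varepsilon\in D$ is *$\theta$-approachable* if there are real numbers $a>0$ and $b$ such that

$$v(y)\ge v(\varepsilon)-b(y-\varepsilon)-a|y-\varepsilon|^\theta\quad\text{for all }y\in D.\tag{2}$$

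The set of the other levels in $D$ is denoted by $E_\theta$.

REMARK 2.1. For $\theta=2$, (2) says that the minimum over $X$ of $f_1+a(f_2-\varepsilon)^2+b(f_2-\varepsilon)$ is $v(\varepsilon)$. This is $q_1$-approachability with a finite coefficient. Since $v$ and $D$ are bounded, it suffices to obtain (2) near $\varepsilon$. Adding a multiple of $f_2$ to $f_1$ does not change $E_\theta$.

A family of semialgebraic sets or maps has *bounded complexity* if its members are defined by first order formulas of bounded length in polynomials of bounded degree. The real coefficients are arbitrary. We quote three standard results, found respectively in van den Dries (1998), Davenport and Schinzel (1965), and Falconer (1990). Throughout, $\dim$ is Hausdorff dimension.

THEOREM 2.1. *The following hold for semialgebraic objects of bounded complexity, with bounds depending only on the complexity. A subset of $R$ has boundedly many components. A map has a right inverse of bounded complexity on its image. After boundedly many points are deleted, the domain of a function of one variable consists of boundedly many open intervals, on each of which the function is $C^2$ and monotone (possibly constant).*

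THEOREM 2.2. *A sequence in $M$ symbols, with no equal adjacent terms and with a fixed bound on the length of its two-symbol alternating subsequences, has length at most $M^{1+o(1)}$.*

THEOREM 2.3. *Let $\mu$ be a finite Borel measure on $R$ and let $\gamma>0$.*

*(a) The set where $\limsup_{t\downarrow0}t^{-\gamma}\mu[y-t,y+t]>0$ has dimension at most $\gamma$.*

*(b) If every interval of length $t$ has measure $O(t^\gamma)$, then every set of positive measure has dimension at least $\gamma$.*

COROLLARY 2.1. *Let $h_1,\dots,h_M:R\to R\cup\{+\infty\}$ have bounded complexity. At most $M^{1+o(1)}$ points cut $R$ into open intervals on each of which $\min_ih_i$ is one fixed $h_i$.*

*Proof.* Label each point by the least index attaining the minimum. For $i<j$, the points labelled $i$ lie in $\{h_i\le h_j\}$ and those labelled $j$ lie outside it. This set has boundedly many components, so Theorem 2.2 applies. ■

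## 3. Stationary Points and Critical Levels

In this section and the next, BCP is of type $(m,k)$. Fix a set $J$ of constraint indices. Let $u=(x,\lambda,p)=(w,\zeta)$, where $\zeta=(z,\lambda,p)$, and let $e$ be the unit vector of the coordinate $p$. Define

$$L(u):=f_1(x)+\sum_{i\in J}\lambda_ig_i(x)-pf_2(x),\qquad G(u,y):=\nabla L(u)+ye,\qquad H:=\nabla^2L.$$

The pair $(u,y)$ is *stationary* if $G(u,y)=0$. This means that $\nabla_xL=0$, $g_i(x)=0$ for $i\in J$, and $f_2(x)=y$.

Restrict $u$ to a compact box $U$. A grid of closed cubes of side $r\le1$ in the $w$-space cuts $U$ into $O(r^{-m})$ *cells*. On each cell, replace every coefficient function by its Taylor polynomial of degree $k$ at the center of the cube, and mark the resulting objects with a tilde. For a vector $c=(c_w,c_\zeta)$ put $\|c\|_r:=r|c_w|+|c_\zeta|$. By Taylor's theorem, the objectives and constraints change by $O(r^k)$, and

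$$\|\tilde G-G\|_r=O(r^k),\qquad\|(\tilde H-H)\nu\|_r=O(r^{k-1}|\nu_w|+r^k|\nu_\zeta|).\tag{3}$$

For a cell $Q$, let
$$S_Q:=\{(u,y):u\in Q,\ \|\tilde G(u,y)\|_r\le Cr^k\}.$$
In this and similar definitions, $C$ is independent of $r$ and is large enough for the exact condition to imply the approximate one.

A *monotone arc* is a $C^1$ curve in $S_Q$ along which $y$ and all coordinates of $u$ and $\tilde G$ are monotone. Its total variations satisfy

$$\operatorname{var}w\le mr,\quad\operatorname{var}\zeta=O(1),\quad\operatorname{var}\tilde G_w=O(r^{k-1}),\quad\operatorname{var}\tilde G_\zeta=O(r^k).\tag{4}$$

At each point of the arc, and for any vectors $\nu$ and $c$,

$$\nu\cdot\tilde G'=(\tilde H\nu)\cdot u'+\nu_py',\qquad|c\cdot u'|\le\|c\|_r\big(|w'|/r+|\zeta'|\big).\tag{5}$$

The last factor has integral $O(1)$. Applying Theorem 2.1 to a right inverse gives the following fact.

(∗) If $S\subseteq S_Q$ has bounded complexity and $\varphi$ is a linear function, then $\varphi(S)$ is the union of boundedly many points and images of monotone arcs in $S$.

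LEMMA 3.1. *Fix $A$. Consider the stationary pairs $(u,y)$, with $u$ in a given cell, for which there is $\nu\in\ker H(u)$ with $\nu_p=1$ and $|\nu|\le A$. Their levels are covered by $N_0$ intervals of length $O(r^{k-1})$, where $N_0$ does not depend on $A$ or $r$. If $\nu_w=0$ is also required, the lengths are $O(r^k)$.*

*Proof.* By (3), these pairs lie in the set $S$ of points of $S_Q$ that admit a vector $\nu$ with $\nu_p=1$, $|\nu|\le A$ and $\|\tilde H\nu\|_r\le Cr^{k-1}$. By (4) and (5), $\operatorname{var}y=O(r^{k-1})$ on every monotone arc in $S$. Now apply (∗).

If $\nu_w=0$, we may require $\|\tilde H\nu\|_r\le Cr^k$. Only $\tilde G_\zeta$ then occurs in (5), so $\operatorname{var}y=O(r^k)$. ■

A level $f_2(x)$, $x\in X$, is *critical* if $\nabla f_2(x)$ is a linear combination of the active constraint gradients.

COROLLARY 3.1. *The levels of the stationary pairs admitting $\nu\in\ker H$ with $\nu_p=1$ and $\nu_w=0$ form a set of dimension at most $m/k$. So do the critical levels.*

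*Proof.* For fixed $U$ and $A$, the first set is covered by $O(r^{-m})$ intervals of length $O(r^k)$. Take a countable union over $U$ and $A$.

If $\nabla f_2(x)=\sum_{i\in J}\bar\lambda_i\nabla g_i(x)$ with $J$ the active set, apply the first assertion with $f_1$ replaced by $0$, $u=(x,0,0)$ and $\nu=(0,\bar\lambda,1)$. ■

By Definition 2.1(ii), the critical levels form a closed set and the other levels are interior to $D$. The noncritical levels are therefore covered by the interiors of countably many compact intervals $I\subseteq D$ without critical levels. Fix such an $I$ and a compact box $B\supseteq X$.

LEMMA 3.2. *There are positive constants $t_0,A_0,C_0$ with the following properties.*

*(a) Every minimizer $x$ defining $v(y)$, $y\in I$, extends to a stationary pair for its active set, with all multipliers bounded by $A_0$.*

*(b) Let $x\in B$, $\hat y\in I$ and $0\le\delta\le t_0$. If $|f_2(x)-\hat y|\le\delta$ and all $g_i(x)\le\delta$, then $v(\hat y)\le f_1(x)+C_0\delta$.*

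*(c) Suppose in addition that $|g_i(x)|\le\delta$ for $i\in J$, and that $|\nabla_xL(x,\lambda,p)|\le\sqrt\delta$ with multipliers bounded by $A_0$. Then*

$$v(y)\le f_1(x)+p(y-\hat y)+C_0\big((y-\hat y)^2+\delta\big)\quad\text{for all }y\in I.\tag{6}$$

*Proof.* Near each point of $X\cap f_2^{-1}(I)$, the function $f_2$ and the active constraints belong to a $C^2$ coordinate system, while the other constraints stay below a negative constant. Finitely many smaller, relatively compact coordinate neighborhoods cover this set. Multipliers exist by linear independence. Up to sign they are partial derivatives of $f_1$ in these coordinates, which proves (a).

For small $t_0$, compactness places every $x$ as in (b) in one of the smaller neighborhoods. Let $|y-\hat y|\le t_0$. Change the coordinate $f_2(x)$ to $y$ and each constraint coordinate $g_i(x)$ to $\min\{g_i(x),0\}$. This produces $x'\in X$ with
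$$f_2(x')=y,\qquad|x'-x|=O(|y-\hat y|+\delta).$$
Taking $y=\hat y$ proves (b).

In (c), every $g_i$ with $i\in J$ is one of the coordinates and changes by at most $\delta$. The function $L$ changes by at most $\sqrt\delta\,|x'-x|+O(|x'-x|^2)$. Solving for $f_1(x')$ gives (6). For $|y-\hat y|>t_0$, increase $C_0$. ■

Put $\Lambda:=2C_0+2$. By (6) with $\delta=0$, the function $v(y)-C_0y^2$ is concave on $I$. Hence $\Phi(y):=\Lambda y^2/2-v(y)$ is strictly convex.

Let $I^*$ be the set of interior points of $I$ at which $v$ is differentiable. Its complement in $I$ is countable. For each $y\in I^*$ choose a stationary pair $(u(y),y)$ as in (a). By (6), its multiplier $p$ equals $v'(y)$. In particular, $\mu:=\Phi''$ is a finite measure on the interior of $I$, and

$$\mu[y,y']=\sigma(y')-\sigma(y)\quad\text{for }y<y'\text{ in }I^*,\qquad\sigma(y):=\Lambda y-v'(y).\tag{7}$$

If $\mu[y-t,y+t]=O(t^{\theta-1})$ at $y\in I^*$, integration of $v'$ gives (2) near $y$. Therefore

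$$\limsup_{t\downarrow0}t^{1-\theta}\mu[y-t,y+t]=\infty\quad\text{for all }y\in E_\theta\cap I^*.\tag{8}$$

## 4. The Dimension of the Unapproachable Set

There are finitely many active sets, so we fix $J$ and consider only the levels $y\in I^*$ whose chosen minimizer has active set $J$. Take $U=B\times[-A_0,A_0]^{|J|+1}$. With $H=H(u(y))$, each level is of at least one of three kinds.

1. There is $\nu\in\ker H$ with $\nu_p=1$ and $\nu_w=0$.
2. There is $\nu\in\ker H$ with $\nu_p=1$, and $e=H\xi+(c,0)$ for some $\xi$ and some nonzero $c\in R^m$.
3. $e=H\xi$ for some $\xi$.

Indeed, if the first alternative fails, then $e$ is orthogonal to $\ker H\cap\{\nu_w=0\}$. Since $H$ is symmetric, $e\in\operatorname{range}H+(R^m\times\{0\})$. If the third also fails, then $c\ne0$ and $e$ is not orthogonal to $\ker H$.

Corollary 3.1 handles the first kind. For the second kind, Lemma 3.1 gives the bound $m/(k-1)$, which the monotonicity of $\sigma$ allows us to improve.

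LEMMA 4.1. *The levels of the second kind form a set of dimension at most $\max\{1,m-1\}/(k-1)$.*

*Proof.* We may assume $k\ge3$. By Theorem 2.3(a), after discarding a set of dimension at most $1/(k-1)$, every remaining level satisfies

$$\mu[y-t,y+t]=o(t^{1/(k-1)}).\tag{9}$$

Let $\eta$ be the reciprocal of a large integer. The remaining levels are covered by countably many sets $Z$, each having constants $A,r_0$ and a nonzero rational vector $\bar c$ such that, for $y\in Z$ and $r\le r_0$,

$$|\nu|,|\xi|\le A,\qquad|c-\bar c|\le\eta|\bar c|,\qquad\mu[y-Cr^{k-1},y+Cr^{k-1}]\le\eta|\bar c|r.$$

Here $Cr^{k-1}$ bounds the lengths in Lemma 3.1, and the last inequality comes from (9).

Fix $Z$ and a cell $Q$. The levels $y\in Z$ with $u(y)\in Q$ lie in $N_0$ intervals $T$ of length at most $Cr^{k-1}$. For small $r$, (7) shows that the multipliers $v'(y)$ of the levels in $Z\cap T$ lie in an interval $P$ of length $2\eta|\bar c|r$. The corresponding pairs belong to the set $S$ of points of $S_Q$ with $y\in T$ and $p\in P$ that admit $\xi,c$ satisfying

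$$|\xi|\le A,\qquad|c-\bar c|\le\eta|\bar c|,\qquad\|\tilde H\xi+(c,0)-e\|_r\le C'r^{k-1}.$$

On a monotone arc in $S$, apply (5) with $\nu=\xi$. For small $r$ this gives

$$\operatorname{var}(\bar c\cdot w)\le\operatorname{var}p+\eta|\bar c|\operatorname{var}w+O(r^{k-1})\le(m+3)\eta|\bar c|r.$$

By (∗), the points $w(y)$, $y\in Z$, in a given cube lie in boundedly many slabs of width $(m+3)\eta r$. They therefore meet at most $N_1\eta^{1-m}$ of its subcubes of side $\eta r$. The constant $N_1$ is independent of $\eta$ and $Z$, because these affect only coefficients in the definition of $S$.

Starting from a small side $r_1$ and iterating, we find that these points meet $O((N_1\eta^{1-m})^j)$ cubes of side $r_1\eta^j$. Lemma 3.1 now yields

$$\dim Z\le\frac1{k-1}\Big(m-1+\frac{\log N_1}{\log(1/\eta)}\Big).$$

Take the countable union, and then let $\eta\to0$. ■

For the third kind, fix $A$ and let $Z$ be the set of levels for which $e=H\xi$ with $|\xi|\le A$. For small $s>0$ take $r=s^{2/k}$. Then $r^k=s^2$, $r^{k-1}\le s$, and there are $O(s^{-2m/k})$ cells.

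An approximation of $v$ within $s^2$ cannot by itself control the slopes on $Z$, since many cells may be almost tied near one corner. We separate these cells by comparing parabolas with a common axis.

LEMMA 4.2. *At most $s^{-2m/k-o(1)}$ points cut $I$ into open intervals $T$ such that*

$$|v'(y)-v'(y')|\le A|y-y'|+O(s)\quad\text{for all }y,y'\in Z\cap T.\tag{10}$$

*Proof.* Let $S_Q^*$ consist of the points of $S_Q$ with $y\in I$ and all $\tilde g_i\le Cs^2$ that admit $\xi$ satisfying
$$|\xi|\le A,\qquad\|\tilde H\xi-e\|_r\le Cr^{k-1}.$$
This set is compact and has bounded complexity. It contains $(u(y),y)$ whenever $y\in Z$ and $u(y)\in Q$. Each of its points satisfies the hypotheses of Lemma 3.2(c) with $\delta=O(s^2)$.

To $(u,y)\in S_Q^*$ attach the parabola

$$\pi(t):=\tilde f_1(x)+p(t-y)+\tfrac12\Lambda(t-y)^2=\tfrac12\Lambda t^2-\sigma t+h,\qquad\sigma=\Lambda y-p.$$

Let $h_Q(\sigma)$ be the least $h$ occurring in $S_Q^*$ for the given $\sigma$, or $+\infty$ if there is none. By Corollary 2.1 and Theorem 2.1, at most $s^{-2m/k-o(1)}$ points cut the $\sigma$-axis into open intervals of the following sort. Either all $h_Q$ are infinite on the interval, or $\min_Qh_Q$ is attained along a single monotone arc in one $S_Q^*$, parametrized by $\sigma$. Since $\sigma(y)$ is strictly increasing, these cuts induce at most as many cuts of $I$.

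Let $y\in Z$ lie in one of the resulting intervals, and let $(\hat u,\hat y)$ be the point of the arc with parameter $\sigma(y)$. Its parabola $\hat\pi$ lies on or below that of $(u(y),y)$, so
$$\hat\pi(y)\le v(y)+O(s^2).$$
On the other hand, (6) and the choice of $\Lambda$ give
$$\hat\pi(y)\ge v(y)+(y-\hat y)^2-O(s^2).$$
Hence $\hat y-y=O(s)$, and $\hat p-v'(y)=\Lambda(\hat y-y)=O(s)$.

Finally, (4) and (5) with $\nu=\xi$ show that $\operatorname{var}p\le A\operatorname{var}y+O(s)$ on every subarc. Since $y$ is monotone along the arc, (10) follows. ■

LEMMA 4.3. *There is a constant $C_1$ and, for each small $s$, a set $\Gamma_s$ of at most $s^{-2m/k-o(1)}$ points with the following property. If $y\in Z$, $0<t\le s$ and $[y-t,y+t]\cap\Gamma_s=\emptyset$, then $\mu[y-t,y+t]\le C_1s$.*

*Proof.* Over each cube, minimize $\tilde f_1(x)$ subject to $x\in B$, all $\tilde g_i(x)\le Cs^2$, and $|\tilde f_2(x)-y|\le Cs^2$. Let $\tilde v(y)$ be the least of these values. Exact minimizers are admissible, and Lemma 3.2(b) gives the opposite estimate. Thus $|\tilde v-v|=O(s^2)$ on $I$.

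By Corollary 2.1 and Theorem 2.1, we can refine the partition of Lemma 4.2, keeping the stated bound on its size, so that on each open interval $T$ the function $\tilde v$ is $C^2$ and one of two cases holds.

*Case 1* ($\tilde v''\ge-A-1$). If $y\in T$ is farther than $2s$ from the ends of $T$, then

$$s\,\mu[y-s,y+s]\le\Phi(y+2s)-2\Phi(y)+\Phi(y-2s)\le4(\Lambda+A+1)s^2+O(s^2).$$

The required estimate holds at such $y$. The other points of $Z\cap T$ form two sets of diameter at most $2s$, which we call clusters.

*Case 2* ($\tilde v''\le-A-1$). Let $y,y'\in Z\cap T$ with $y'-y>2s$. By (6),

$$v'(y)-v'(y')\ge\frac{\tilde v(y+s)-\tilde v(y)}s-\frac{\tilde v(y')-\tilde v(y'-s)}s-O(s)\ge(A+1)(y'-y)-O(s).$$

Comparison with (10) gives $y'-y=O(s)$. In this case we call all of $Z\cap T$ a cluster.

Every cluster has diameter $O(s)$. By (7) and (10), the open interval between its infimum and supremum has $\mu$-measure $O(s)$. Let $\Gamma_s$ consist of these infima and suprema together with the partition points. An interval that is centered in a cluster and misses $\Gamma_s$ is contained in the corresponding open interval. ■

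THEOREM 4.1. *For every BCP of type $(m,k)$ and every $1<\theta\le2$, $\dim E_\theta\le\Delta(m,k,\theta)$.*

*Proof.* We may assume $m<k$, since otherwise $\Delta=1$. Critical levels and levels of the first kind contribute at most $m/k$. By (8) and Theorem 2.3(a),

$$\dim(E_\theta\cap I^*)\le\theta-1.\tag{11}$$

Lemma 4.1, (11) and the inequality $(m-1)/(k-1)\le m/k$ show that the second kind contributes at most $\Delta$.

For the third kind, let $y\in E_\theta\cap Z$, $t_j=2^{-j}$ and $s_j=t_j^{\theta-1}\ge t_j$. By (8), $\mu[y-t_j,y+t_j]>C_1s_j$ for infinitely many $j$. For each such large $j$, Lemma 4.3 places $y$ within $t_j$ of $\Gamma_{s_j}$. Moreover,

$$\sum_j|\Gamma_{s_j}|\,t_j^\gamma<\infty\quad\text{whenever }\gamma>2(\theta-1)m/k.$$

Hence $\dim(E_\theta\cap Z)\le2(\theta-1)m/k$. Together with (11), this is the middle term of (1). A countable union over $A$, $J$ and $I$ finishes the proof. ■

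## 5. Sharpness

DEFINITION 5.1. BCP is *plain* if $X$ is a box, $D=[0,1]$, and its lower envelope function is $C^1$ with negative derivative.

The nondominated set of a plain program is the whole graph of its envelope, so it is connected. All of its points are properly nondominated.

It is enough to construct $F$ and $f_2$ on a box such that $v(y)=\min\{F:f_2=y\}$ is $C^1$ on $D=[0,1]$. The choice $f_1=F-Cf_2$, with $C>\max|v'|$, then gives a plain program with the same exceptional set.

We use a tree of cubes and a tree of intervals, both indexed by words $\omega$ in $2^m$ letters. The parent of $\omega$ is $\omega^-$, and its initial segment of length $i$ is $\omega|i$.

*Cubes.* Start with $Q_\emptyset=[0,1]^m$. Bisect each cube of generation $i-1$ in every coordinate. In each of the $2^m$ parts take the concentric cube $Q_\omega$ of side $r_i=2^{-i}/(i+1)$. This leaves a margin $\gamma_i=2^{-i}/(2i(i+1))$.

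For $|\omega|=i\ge1$ choose smooth functions $\phi_\omega,\psi_\omega:R^m\to[0,1]$ as follows, with distances in the maximum norm. The function $\phi_\omega$ equals $1$ on $Q_\omega$ and vanishes at distance $\gamma_i/2$ or more from it. The function $\psi_\omega$ equals $1$ at the center of $Q_\omega$ and vanishes at distance $\gamma_{i+1}/2$ or more from the center. Their derivatives of order $\nu\le k$ can be taken to be $O((i^22^i)^\nu)$.

The $\psi_\omega$ have disjoint supports, as do the $\phi_\omega$ of any one generation. On $\operatorname{supp}\psi_\omega$, the function $\phi_{\omega'}$ equals $1$ if $\omega'$ is an initial segment of $\omega$, and $0$ otherwise.

*Intervals.* Let $\ell_0=1$ and $0<\ell_i\le2^{-m}\ell_{i-1}$. Start with $[0,1]$ and divide each interval of generation $i-1$ into $2^m$ equal parts. At the left end of each part take a closed interval $I_\omega$ of length $\ell_i$, and let $y_\omega$ be its right endpoint, with $y_\emptyset=1$. Let $K$ be the set of points covered in every generation.

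Put

$$\tau_i:=\sum_{|\omega|=i}(y_\omega-y_{\omega^-})\phi_\omega,\qquad\psi_i:=\sum_{|\omega|=i}\psi_\omega.$$

Then

$$|\nabla^\nu\tau_i|=O\big(\ell_{i-1}(i^22^i)^\nu\big),\qquad0\le\nu\le k.\tag{12}$$

On $\operatorname{supp}\psi_\omega$ we have

$$1+\tau_1+\dots+\tau_i=y_{\omega|i}\ \ (i\le|\omega|),\qquad\tau_i=0\ \ (i>|\omega|).\tag{13}$$

LEMMA 5.1. *$\dim K\ge\liminf_i\,mi/\log_2(1/\ell_i)$. This remains true wherever the intervals are placed within their parts.*

*Proof.* Give each word of length $i$ the mass $2^{-mi}$. An interval of length $t\in[\ell_i,\ell_{i-1})$ meets at most $2^m+2$ intervals of generation $i$. Its mass is therefore $O(t^\gamma)$ for every $\gamma$ below the stated limit. Apply Theorem 2.3(b). ■

LEMMA 5.2. *For $j$ in an infinite set of generations, let $\rho_j>0$ satisfy $\ell_j+2\rho_j\le2^{-m}\ell_{j-1}$. For $|\omega|=j$, let $v_\omega\le0$ be a $C^1$ function vanishing outside $V_\omega:=(y_\omega,y_\omega+2\rho_j)$. Suppose that for some $t_j\in(0,\ell_j]$, uniformly in $\omega$ as $j\to\infty$,*
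$$\max|v_\omega'|\to0,\qquad v_\omega(y_\omega+t_j)/\ell_j^\theta\to-\infty.$$
*Then $v:=\sum v_\omega$ is $C^1$, and (2) fails for all $a,b$ at every $\varepsilon\in K\cap(0,1)$.*

*Proof.* The intervals $V_\omega$ are disjoint and miss $K$. Hence the series converges in $C^1$, and $v=v'=0$ on $K$. At $\varepsilon\in K\cap(0,1)$, (2) would force $b=0$. If $\varepsilon\in I_\omega$, it would then give $v(y_\omega+t_j)\ge-a(2\ell_j)^\theta$, which is false for large $j$. ■

We begin with the middle term of (1). A natural attempt is to create a dip in the envelope with the square $(y-1-\sum_i\tau_i)^2$. Its cross term requires $\sum_i\tau_i$ to be $C^k$, which limits the dimension to $m/k$. We split this square into a chain of squares, so that each $\tau_i$ is multiplied only by quantities of nearly its own size.

THEOREM 5.1. *Let $m\ge1$, $k\ge2$, $d\ge2$ and $1<\theta\le2$. There is a plain BCP of type $(m,k)$, with $d$ polynomial variables and with $f_2$ a coordinate function, such that*
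$$\dim E_\theta\ge(1-1/d)(\theta-1)\min\{1,2m/k\}.$$

*Proof.* Put $q=d-1$, $\alpha=\max\{m,k/2\}$ and $\mathcal J=\{q\cdot\nu!:\nu\ge2\}$. For $i\notin\mathcal J$ let $\ell_i=2^{-\alpha}\ell_{i-1}$. For $j\in\mathcal J$ let

$$\rho_j=2^{-\alpha}\ell_{j-1}/3,\qquad\kappa_j=2^{-\alpha j/q-\sqrt j},\qquad\ell_j=(\kappa_j\rho_j/j)^{1/(\theta-1)}.\tag{14}$$

Then $\ell_j\le\rho_j$, so the spacing condition of Lemma 5.2 holds. Also $\ell_i\le2^{-\alpha i}$ for all $i$.

*Step 1: the dimension of $K$.* Put $a_i=i^{-1}\log_2(1/\ell_i)$. If $j'$ precedes $j$ in $\mathcal J$, then $j'/j\to0$ and

$$(\theta-1)a_j=(j'/j)a_{j'}+\alpha(1+1/q)+o(1).$$

Thus $a_j$ is bounded along $\mathcal J$ and tends there to $\alpha(1+1/q)/(\theta-1)$. For $j'<i<j$, the number $a_i$ is a weighted mean of $a_{j'}$ and $\alpha$. Lemma 5.1 gives

$$\dim K\ge\frac q{q+1}(\theta-1)\frac m\alpha,$$

which is the asserted bound.

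*Step 2: one generation of dips.* The polynomial variables are $y,z_0\in[0,1]$ and $z_1,\dots,z_{q-1}\in[-2,2]$, and $f_2=y$. Fix $j\in\mathcal J$ and put $h=j/q$. Define

$$T_\beta:=\sum_{(\beta-1)h<i\le\beta h}\tau_i\qquad(1\le\beta\le q),$$

$$s_0:=y-1-\rho_j,\qquad s_\beta:=2^{-\alpha\beta h}z_\beta\ \ (0<\beta<q),\qquad s_q:=0,$$

$$R_j:=q\sum_{\beta=1}^q(s_{\beta-1}-s_\beta-T_\beta)^2.$$

Let $|\omega|=j$ and $w\in\operatorname{supp}\psi_\omega$. By (13), the $q$ expressions being squared add up to $y-y_\omega-\rho_j$. Hence

$$R_j\ge(y-y_\omega-\rho_j)^2.\tag{15}$$

Equality holds when these expressions are equal, that is, when
$$s_\beta=y_\omega-y_{\omega|\beta h}+(1-\beta/q)(y-y_\omega-\rho_j),\qquad0<\beta<q.$$
For $y\in V_\omega$ this choice is feasible, because $|s_\beta|\le\ell_{\beta h}+\rho_j\le2\cdot2^{-\alpha\beta h}$.

Put $c_j=\kappa_j\rho_j\ell_j=j\ell_j^\theta$, and define

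$$F_j:=z_0\kappa_j(R_j-\rho_j^2\psi_j)+\tfrac12c_jz_0^2,\qquad\Psi_j(t):=\min_{0\le z_0\le1}\big(z_0t+\tfrac12c_jz_0^2\big).$$

The function $\Psi_j$ is $C^1$ and vanishes for $t\ge0$. It satisfies $0\le\Psi_j'\le1$ and $\Psi_j(t)\le t+c_j/2$. Let

$$v_\omega(y):=\Psi_j\big(\kappa_j[(y-y_\omega-\rho_j)^2-\rho_j^2]\big).$$

This function vanishes outside $V_\omega$, and

$$|v_\omega'|\le2\kappa_j\rho_j,\qquad v_\omega(y_\omega+\ell_j)\le-\kappa_j\rho_j\ell_j+c_j/2=-j\ell_j^\theta/2.$$

Thus Lemma 5.2 applies to $v=\sum v_\omega$.

By (15), $F_j\ge v_\omega(y)$ for $w\in\operatorname{supp}\psi_\omega$. If $y\in V_\omega$, equality is attained with $w$ at the center of $Q_\omega$. Where $\psi_j=0$, we have $F_j\ge0$.

*Step 3: smoothness.* Let $i'\le i$ belong to the block defining $T_\beta$. The coefficients of $s_{\beta-1}-s_\beta$, and the number $\ell_{i'-1}$, are
$$O(2^{-\alpha(\beta-1)h})=O(2^{\alpha h}2^{-\alpha i}).$$
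By (12) and Leibniz's rule, the coefficients of $(s_{\beta-1}-s_\beta)\tau_i$ and the product $\tau_{i'}\tau_i$ have $C^k$ norms

$$O\big(j^{2k}2^{\alpha h}2^{(k-2\alpha)i}\big)=O(j^{2k}2^{\alpha h}),$$

since $2\alpha\ge k$. The remaining terms of $R_j$ have bounded constant coefficients, and $\rho_j^2\psi_j$ has $C^k$ norm $O(j^{2k})$. By (14), every coefficient of the cubic polynomial $F_j$ has $C^k$ norm $O(j^{2k+2}2^{-\sqrt j})$.

*Step 4: all generations.* Let $\chi:R^m\to[0,1]$ be smooth, equal to $1$ on $[0,1]^m$, and supported in $(-1,2)^m$. Let $w\mapsto w^{(j)}$ be the homothety of $[1/(j+1),1/j]^m$ onto $[-1,2]^m$. For $w\in[0,1]^m$ set

$$F(w,y,z):=\sum_{j\in\mathcal J}\chi(w^{(j)})F_j(w^{(j)},y,z).$$

Rescaling multiplies the $C^k$ norms by $O(j^{2k})$, so the coefficients converge in $C^k(R^m)$. The summands have disjoint supports in $w$. By Step 2, $F\ge v(y)$, and equality is attained when $y$ lies in some $V_\omega$. For the other levels it is attained at $z_0=0$. Thus $v$ is the envelope of $F$, and $K\cap(0,1)\subseteq E_\theta$. ■

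The other two terms of (1) come from adaptations of the classical examples for Sard's theorem.

THEOREM 5.2. *For $m\ge1$ and $k\ge2$, there is a plain BCP of type $(m,k)$, with one polynomial variable, such that $\dim E_\theta\ge\min\{1,m/k\}$ for all $1<\theta\le2$.*

*Proof.* Let $\alpha=\max\{m,k\}$, $\ell_i=2^{-\alpha i-\sqrt i}$ and $\rho_i=\ell_i/(6i)$. The spacing condition holds because $2^{\sqrt i-\sqrt{i-1}}\ge1+1/(3i)$. For $|\omega|=i$ and $0\le t\le2$, put
$$v_\omega(y_\omega+\rho_it):=-(\rho_i/i)\,t^2(2-t)^2.$$
Lemma 5.2 applies with $t_i=\rho_i$, and Lemma 5.1 gives $\dim K\ge m/\alpha$.

On $[0,1]^m\times[0,2]$ define

$$f_2:=1+\sum_i\tau_i+z\sum_i\rho_i\psi_i,\qquad F:=-z^2(2-z)^2\sum_i(\rho_i/i)\psi_i^2.$$

The terms have $C^k$ norms $O(i^{2k}2^{-\sqrt i})$, so the series converge in $C^k$.

On $\operatorname{supp}\psi_\omega$, (13) gives $f_2=y_\omega+\rho_i\psi_\omega z$. Since $2-z\le2-\psi_\omega z$, we have $F\ge v(f_2)$ there, with equality at the center of $Q_\omega$. Elsewhere $F=0\ge v(f_2)$.

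For $z=0$ we have $F=0$, and the values of $f_2$ are convex combinations of points $y_\omega$ or limits of such points. They include $0$ and $1$, so by continuity they fill $[0,1]$. Hence $D=[0,1]$ and the envelope is $v$. ■

THEOREM 5.3. *For $k\ge2$ and $1<\theta\le2$, there is a plain BCP of type $(1,k)$ such that $\dim E_\theta\ge\min\{\theta-1,1/(k-1)\}$.*

*Proof.* Let $\alpha=\max\{k-1,1/(\theta-1)\}$ and $\ell_i=2^{-\alpha i-\sqrt i}$. Construct two Cantor sets in $[0,1]$ by removing middle intervals. In generation $i$, the remaining intervals have length $r_i=2^{-i}/(i+1)$ for the first set and length $\ell_i$ for the second set $K$. By Lemma 5.1, $\dim K\ge1/\alpha$.

Let $\chi_i$ be a smooth function, zero at $0$, that rises strictly by $\ell_{i-1}-2\ell_i$ across each gap removed from the first set at step $i$ and is constant between these gaps. The gaps have length $4\gamma_i$, so we can arrange $\|\chi_i\|_{C^{k-1}}=O(i^{2k}2^{-\sqrt i})$. Thus $\tau:=\sum\chi_i$ is $C^{k-1}$ and strictly increasing on $[0,1]$. By telescoping, it maps each interval of the first construction onto the corresponding interval of the second.

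On $[0,1]^2$ take $f_2=y$ and $F=\int_0^w\tau-yw$. The envelope is concave and $C^1$, with $v'=-\tau^{-1}$. Let $\varepsilon\in K\cap(0,1)$. The derivative $v'$ changes by $r_i$ across the interval of length $\ell_i$ containing $\varepsilon$. By concavity, for large $i$ one of the points $y=\varepsilon\pm2\ell_i$ satisfies
$$v(y)\le v(\varepsilon)+v'(\varepsilon)(y-\varepsilon)-r_i\ell_i/2.$$
Since $r_i/\ell_i^{\theta-1}\to\infty$, we have $\varepsilon\in E_\theta$. ■

THEOREM 5.4. *Let $m\ge1$, $k\ge2$ and $1<\theta\le2$. The supremum of $\dim E_\theta$ over all BCPs of type $(m,k)$, with any number of polynomial variables, is $\Delta(m,k,\theta)$. The supremum over plain programs of this type is the same. In particular, if $m\ge2$ and $k\ge2m$, it equals*

$$\frac mk\quad\text{for }1<\theta\le\frac32,\qquad\frac{2(\theta-1)m}k\quad\text{for }\frac32\le\theta\le2.$$

*Proof.* Combine Theorem 4.1 with Theorems 5.1–5.3, letting $d\to\infty$ in Theorem 5.1 and adding unused variables in Theorem 5.3. For $m\ge2$, the last term of (1) is at most the first. ■

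COROLLARY 5.1. *Let $n\ge5$, $k\ge2$ and $1<\theta\le2$. Over $C^k$ programs in $n$ variables that satisfy Definition 2.1(ii),*

$$(1-2/\sqrt n)\,\Delta(n,k,\theta)\le\sup\dim E_\theta\le\Delta(n,k,\theta).$$

*Proof.* The upper bound is Theorem 4.1 with $m=n$. For the lower bound, use Theorem 5.2 with $m=n-1$, and Theorem 5.1 with $d=\lceil\sqrt n\,\rceil$ and $m=n-d$. Both $1-1/n$ and $(1-1/d)(1-d/n)$ are at least $1-2/\sqrt n$. ■

## 6. Example

Take $m=12$, $d=4$, $k=48$ and $\theta=2$ in Theorem 5.1. The resulting program has $C^{48}$ objectives on a box in $R^{16}$. Its nondominated set is a $C^1$ curve, and all its efficient solutions are proper. Its only critical levels are the endpoints $0$ and $1$. Theorems 4.1 and 5.1 give

$$3/8\le\dim E_2\le1/2.$$

By comparison, the critical values of a $C^{48}$ function of $16$ variables have dimension at most $1/3$. So $E_2$ is not contained in the set of critical values of any such function.

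Over all programs of type $(12,48)$, the sharp bound is $1/2$ for $\theta=2$, $3/8$ for $\theta=7/4$, and $1/4$ for $\theta=3/2$. It stays at $1/4$ for every smaller $\theta>1$.

## 7. Conclusions

For programs of type $(m,k)$, formula (1) gives a precise sense in which unapproachable levels are rare. Differentiability of the envelope, proper efficiency and connectedness of the nondominated set do not improve the worst case. When $m\ge2$ and $k\ge2m$, replacing the quadratic term of the Lagrangian by a term of exponent $3/2$ halves the worst-case dimension, and exponents between $1$ and $3/2$ bring no further gain.

We have not determined the exact supremum for a fixed total number of variables, which Corollary 5.1 gives only asymptotically. We also do not know whether a single program attains the middle term of (1) when that term is the largest. Finally, the proof of the upper bound uses the ordering of the levels on a line, so programs with three or more criteria will need a further argument.
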